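\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\osc}{osc}
\newcommand{\Pl}{\mathbb{P}_l}
\newcommand{\one}{\mathbf{1}}

\title{A short proof and a correction of the path-sampling guarantee in instrumental variable models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Causal effects of a continuous endogenous treatment can be bounded by optimizing over laws on response paths. The main theorem of \citet{G} estimates the error made when such a program is solved on $l$ sampled and smoothed paths, by a deterministic term plus a sampling term of order $l^{-1/2}$. This article shows that the deterministic term is too small, so that the theorem is false as printed, and gives a short proof of a corrected version. The corrected theorem has the same hypotheses, covers both classes of objectives, and retains the sampling term, now with explicit constants that do not depend on the resolution of the basis. The proof expands one square and sums one geometric series. Its only outside ingredient is the bounded differences inequality.
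\end{abstract}

\section{Introduction}
Since \citet{BP}, linear programs over response types have been a standard source of bounds on causal effects in instrumental variable models. With a continuous treatment the types are functions and the programs are infinite dimensional. \citet{G} proposes to draw finitely many response paths, expand them in a basis of hat functions, and optimize over their weights. His Theorem 1 bounds the resulting error in the value of a penalized program. Later methods impose selected moment restrictions \citep{KKS} or combine a deterministic discretization with entropic optimal transport \citep{CG}. They concern different programs, and we know of no other proof or earlier correction of that theorem.

The original argument has a long deterministic part, followed by an entropy bound for H\"older balls and a tail inequality for empirical processes \citep[Theorems 2.7.1 and 2.14.10]{VW}. The purpose of this article is to replace it by an elementary one. \emph{We do not prove the printed inequality, because it is false.} In a correctly specified model satisfying all of its hypotheses, the error stays bounded away from zero while the claimed bound becomes arbitrarily small. We prove the theorem with its deterministic term replaced by a valid one and nothing else weakened.

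The idea is that the criterion is a quadratic polynomial in the density $h$ being optimized, with coefficients given by the objective and by integrals over a rectangle. Smoothing a path moves one corner of that rectangle, which gives the deterministic term. The sampling error is linear in $h$ and $h^2$, so it can be bounded one dyadic interval at a time, and the set of densities never has to be covered. The dyadic technique is not new. It goes back to \citet{D} and is combined with bounded differences in \citet{WB}. Our Lemma \ref{lem} is the argument of \citet[Sections 2 and 5]{K} with a bounded multiplier inserted, and we prove it in full.

Section \ref{setup} describes the programs and the identity behind the proof. Section \ref{formal} gives the counterexamples (Proposition \ref{false}), the corrected theorem (Theorem \ref{main}), and two complements (Propositions \ref{rates} and \ref{uniform}). Section \ref{concl} concludes. Proofs are in the appendix, where the proof of Theorem \ref{main} can be read independently of the others.

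\section{Setup of the programs and outline of the argument}\label{setup}
\subsection{The model and its approximation}
The outcome, treatment and instrument take values in $[0,1]$ and satisfy $Y=Y_X(W)$ and $X=X_Z(W)$, with $Z$ independent of $W$. Each $w\in[0,1]$ indexes two paths $x\mapsto Y_x(w)$ and $z\mapsto X_z(w)$. We usually suppress $w$, and we continue paths to $\mathbb{R}$ by their values at $0$ and $1$.\footnote{\citet{G} does not specify a continuation. The proofs of Proposition \ref{false} and Theorem \ref{main} apply to any measurable c\`adl\`ag continuation with values in $[0,1]$.}

For an integer $\kappa\ge1$ put $\delta=2^{-\kappa+1}$. Let $\varphi(t)=(1-|t|)_+$ and $\varphi_{\kappa j}(t)=2^{\kappa/2}\varphi(2^\kappa t-j)$. As in the original proof, a path $u$ is replaced by
\begin{equation}\label{wavelet}
\tilde u(t)=\sum_{j\in\mathbb{Z}}\varphi_{\kappa j}(t)\int u(s)\varphi_{\kappa j}(s)\,ds .
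\end{equation}
This function interpolates linearly between the values $\int u(t+2^{-\kappa}s)\varphi(s)\,ds$ at the knots $t\in2^{-\kappa}\mathbb{Z}$. In particular, it takes values in $[0,1]$.

The objective is a function $f$ of the outcome at a fixed treatment level $x_0$. The sampled program uses a function $\tilde f$, which equals $f$ unless an indicator is being smoothed. For $z\in[0,1]$ put
\[
a=f(Y_{x_0}),\qquad \tilde a=\tilde f(\tilde Y_{x_0}),\qquad
R_z=[Y_{X_z},1]\times[X_z,1],\qquad \tilde R_z=[\tilde Y_{\tilde X_z},1]\times[\tilde X_z,1].
\]
Let $F_z=F_{Y,X|Z=z}$ be a given distribution function on $[0,1]^2$ and $\lambda>0$ a penalty. Let $\mathcal{H}$ be the set of admissible densities $h=dP_W/dP_0$ with respect to a sampling law $P_0$. The two criteria are the functions of $w$
\[
m_h=ah+\lambda\|F_z-h\one_{R_z}\|^2,\qquad
\tilde m_h=\tilde ah+\lambda\|F_z-h\one_{\tilde R_z}\|^2,
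\]
where the norm is that of $L^2([0,1]^2)$. Write $\Pl$ for the empirical law of $l$ independent draws from $P_0$, and $Pq=\int q\,dP$. The values of programs (6) and (7) of \citet{G} are
\[
V^*=\sup_{h\in\mathcal{H}}P_0m_h,\quad V_*=\inf_{h\in\mathcal{H}}P_0m_h,\quad
\tilde V^*_{l,\kappa}=\sup_{h\in\mathcal{H}}\Pl\tilde m_h,\quad \tilde V_{*,l,\kappa}=\inf_{h\in\mathcal{H}}\Pl\tilde m_h .
\]
Both programs range over $\mathcal{H}$, as they do in the original proof. Rescaling the sampled weights to average one is treated at the end of Appendix \ref{mainproof}. The error to be bounded is
\[
\Delta_{l,\kappa}(z)=\max\bigl\{|V^*-\tilde V^*_{l,\kappa}|,\ |V_*-\tilde V_{*,l,\kappa}|\bigr\}.
\]

\subsection{Outline of the argument}
For fixed $w$ the weight $h=h(w)$ is a number, so expanding the square gives
\begin{equation}\label{square}
m_h=\lambda\|F_z\|^2+ah+\lambda\int_{R_z}\bigl(h^2-2hF_z(y,x)\bigr)\,dy\,dx,
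\end{equation}
and likewise for $\tilde m_h$. We read \eqref{square} in two ways. As a polynomial in $h$, it reduces the sampling error to two linear problems. As an integral over $R_z$, it reduces the smoothing error to the area of a symmetric difference. That difference lies in the union of two strips, so that, with $|\cdot|$ denoting area,
\begin{equation}\label{strips}
\bigl|([y,1]\times[x,1])\,\triangle\,([y',1]\times[x',1])\bigr|\le|y-y'|+|x-x'|.
\end{equation}

\section{The formal approximation results}\label{formal}
\subsection{The assumptions and the printed bound}
For $0<r\le1$, let $\omega'_u(r)$ be the infimum, over partitions $0=t_0<\dots<t_n=1$ with gaps at least $r$, of the largest oscillation of $u$ on a cell $[t_{i-1},t_i)$. For $r>1$ put $\omega'_u(r)=\omega'_u(1)$. The assumptions are those of \citet{G}, with the same numbering.

\begin{assumption}[Paths]\label{a1}
The paths are c\`adl\`ag, and their values are measurable in $w$. Both $\sup_w\omega'_{Y(w)}(r)$ and $\sup_w\omega'_{X(w)}(r)$ tend to zero as $r\to0$.
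\end{assumption}

\begin{assumption}[Bounded densities]\label{a2}
The set $\mathcal{H}$ contains the constant $1$, and $0\le h\le C$ for all $h\in\mathcal{H}$.
\end{assumption}

\begin{assumption}[Smooth densities]\label{a3}
The law $P_0$ has a Lebesgue density. There are $\beta>1/2$ and $L<\infty$ such that $|h(w)-h(w')|\le L|w-w'|^\beta$ for all $h\in\mathcal{H}$ and all $w,w'$.\footnote{The common constant $L$ is implicit in the original statement. Its proof places $\mathcal{H}$ in the H\"older ball of radius $C$, which is called $C_{RN}$ there.}
\end{assumption}

\begin{assumption}[Objective]\label{a4}
One of the following holds.
\begin{itemize}
\item[(i)] $\tilde f=f$, where $|f|\le M$ and $|f(y)-f(y')|\le K|y-y'|^\alpha$ for some $M\ge1$, $K\ge0$ and $\alpha>0$.
\item[(ii)] $f=\one_{[0,y_0]}$ and $\tilde f(y)=(1+e^{-\eta(y_0-y)})^{-1}$ for some $\eta>0$. We put $M=1$, and we also allow $\eta=\infty$, meaning $\tilde f=f$.
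\end{itemize}
\end{assumption}

Theorem 1 of \citet{G} asserts that, with probability at least $1-\rho$,
\begin{equation}\label{printed}
\Delta_{l,\kappa}(z)\le A_\kappa+\sqrt{\frac{\log(\bar C/\rho)}{\bar Dl}}.
\end{equation}
The constants $\bar C<\infty$ and $0<\bar D<2$ may depend on $\kappa$ and $F_z$, but not on $l$, and
\[
A_\kappa=\begin{cases}
C\sup_w\omega'_Y(\delta)\omega'_X(\delta)+K\sup_w\omega'_Y(\delta)^\alpha&\text{in case (i),}\\[3pt]
C\sup_w(\omega'_Y(\delta)+1)\omega'_X(\delta)+|\tilde f'(Y_{x_0})|\frac{\log(\eta+1)}{\eta+1}(1+o(1))&\text{in case (ii),}
\end{cases}
\]
where $o(1)$ refers to $\eta\to\infty$. Any sure lower bound on the error that is free of $l$ and exceeds $A_\kappa$ therefore refutes \eqref{printed}.

\begin{proposition}[Failure of the printed bound]\label{false}
For every $\lambda>0$, each of the following occurs in a correctly specified model that satisfies Assumptions \ref{a1}--\ref{a4} and in which $Y$, $X$ and $Z$ have support $[0,1]$. The lower bounds hold for every $l$ and every sample.
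\begin{itemize}
\item[(a)] In either case (i) or case (ii), $A_\kappa\to0$ as $\kappa,\eta\to\infty$, but $\Delta_{l,\kappa}(z)\ge\lambda/4$ for all $\kappa\ge4$ and $z\in[3/8,5/8]$.
\item[(b)] The paths are Lipschitz and $A_\kappa\le2\delta^2$, but $\Delta_{l,\kappa}(1/2)\ge\lambda\delta/3$.
\item[(c)] $A_\kappa\to0$, but $\Delta_{l,\kappa}(1/2)+\Delta_{l,\kappa}(1/2-4^{-\kappa-1})\ge\lambda/4$, even if \eqref{wavelet} is replaced by arbitrary $[0,1]$-valued combinations of the $\varphi_{\kappa j}$ whose coefficients do not depend on $z$.
\end{itemize}
\end{proposition}

Part (a) reflects an error in Lemma 2 of \citet{G}, which would make every c\`adl\`ag function a uniform limit of continuous ones. Part (b) reflects a separate error: the original proof has a product where \eqref{strips} has a sum. Thus assuming continuity and multiplying $A_\kappa$ by a constant does not repair \eqref{printed}. By part (c), with $\rho<1/2$, neither does another choice of coefficients.

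\subsection{The corrected bound}
What matters is the behavior of the paths near the three points at which the program evaluates them. Let $\osc_u(t,r)=\sup_{|s-t|<r}|u(s)-u(t)|$ and define the functions of $w$
\[
e_0=\osc_Y(x_0,\delta),\qquad e_1=\osc_X(z,\delta),\qquad e_2=\osc_Y(X_z,\delta+e_1).
\]
They are measurable, since right-continuous paths are jointly measurable and the suprema can be taken over rational $s$. With the convention $\infty\cdot0=0$, put
\[
d=\begin{cases}Ke_0^\alpha&\text{in case (i),}\\ \exp\bigl(-\eta(|Y_{x_0}-y_0|-e_0)_+\bigr)&\text{in case (ii).}\end{cases}
\]
The deterministic term that replaces $A_\kappa$ is
\[
B_\kappa(z)=\sup_{h\in\mathcal{H}}\int\bigl[d+\lambda c\,(e_1+e_2)\bigr]h\,dP_0,\qquad c=\max\{C,2\}.
\]
The sampling term involves the two constants
\[
G=C(M+2\lambda+\lambda C),\qquad \Gamma=1+\frac{2L}{2^{\beta-1/2}-1}.
\]

\begin{theorem}[Approximation by sampled paths]\label{main}
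Let Assumptions \ref{a1}--\ref{a4} hold, in either case (i) or case (ii). For all $\kappa,l\ge1$, $z\in[0,1]$ and $\rho\in(0,1)$, with probability at least $1-\rho$,
\begin{equation}\label{bound}
\max\bigl\{|V^*-\tilde V^*_{l,\kappa}|,\ |V_*-\tilde V_{*,l,\kappa}|\bigr\}\le B_\kappa(z)+\sqrt{\frac{\log(\bar C/\rho)}{\bar Dl}},
\end{equation}
where $\bar C=2e^{\Gamma^2/2}$ and $\bar D=1/(4G^2)\in(0,2)$.
\end{theorem}

\paragraph{Intuition for the theorem and relation to the original proof}\mbox{}\\
At scale $2^{-k}$ a density varies by at most $L2^{-k\beta}$. The sampling errors of the $2^k$ intervals at that scale add up, in expectation, to at most $\sqrt{2^k/l}$. The products are summable when $\beta>1/2$. This computation replaces the entropy bound, the transfer of covering numbers from densities to criteria, and the empirical process tail inequality.

The paths enter this computation only as bounded multipliers. Hence the constants do not depend on $\kappa$, $z$ or $F_z$, and an indicator objective needs no smoothing. For the same reason, if the sampled program is given the exact values of $a$ and $R_z$, the second part of the proof yields \eqref{printed} with zero in place of $A_\kappa$. The proof uses neither the uniform modulus in Assumption \ref{a1} nor the Lebesgue density in Assumption \ref{a3}.

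\subsection{Rates and uniformity}
The next result expresses $B_\kappa$ through the moduli that appear in the printed bound.

\begin{proposition}[Size of the deterministic term]\label{rates}
Let Assumptions \ref{a1}--\ref{a4} hold.
\begin{itemize}
\item[(a)] If the paths are continuous, then in case (i), for all $z$,
\[
B_\kappa(z)\le K\sup_w\bigl(2\omega'_Y(\delta)\bigr)^\alpha+2\lambda c\sup_w\Bigl[\omega'_X(\delta)+\omega'_Y\bigl(\delta+2\omega'_X(\delta)\bigr)\Bigr].
\]
In case (ii), if also $P_0(|Y_{x_0}-y_0|\le t)\le Nt$ for all $t\ge0$, the same holds with first summand $CN(2\sup_w\omega'_Y(\delta)+1/\eta)$.
\item[(b)] Suppose that, $P_0$-almost surely, $X$ is continuous at $z$, $Y$ is continuous at $x_0$ and $X_z$, and, in case (ii), $Y_{x_0}\ne y_0$. Then $B_\kappa(z)\to0$ as $\kappa,\eta\to\infty$.
\end{itemize}
\end{proposition}

The order of $B_\kappa$ cannot be improved in general. With the objective $f=0$, the model of Proposition \ref{false}(a) has $B_\kappa(z)=2\lambda$ and error at least $\lambda/4$. The model of Proposition \ref{false}(b) has $B_\kappa(1/2)\le10\lambda\delta$ and error at least $\lambda\delta/3$.

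Theorem \ref{main}, like the original proof, treats one pair $(\kappa,z)$ at a time. The original statement can also be read as asking for a single event that serves all pairs. That version follows from the same lemma.

\begin{proposition}[Simultaneous version]\label{uniform}
Let Assumptions \ref{a1}--\ref{a4} hold and fix $l$ and $\rho$. On an event of probability at least $1-\rho$, inequality \eqref{bound} holds for all $\kappa\ge1$, all $z$ and all distribution functions $F_z$ on $[0,1]^2$, with $\bar C=e^{\Gamma^2/2+6(\kappa+1)}$ and $\bar D=1/(16G^2)$.
\end{proposition}

\section{Conclusion}\label{concl}
The sampling rate claimed by \citet{G} is correct, and it follows from the quadratic form of the criterion by a variance calculation. The claimed smoothing error is not correct. The errors of the two stages add, they are scaled by the penalty, and they need not vanish when a path jumps at a point where it is evaluated. Like the original theorem, our results compare penalized programs at a fixed $\lambda$. They make no claim about the limit $\lambda\to\infty$ or about estimating $F_z$ from data.

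\appendix
\section{Proofs}

\subsection{Proof of Proposition \ref{false}}
\begin{proof}
Let $P_0$ and the law of $Z$ be uniform, let $\mathcal{H}=\{1\}$ and $C=1$, and let all $w$ index the same pair of paths. The true conditional distribution function is then $F_z=\one_{R_z}$. Except in the indicator version of (a), take $f=0$ and $K=0$. In every example $a=0$ and $\tilde a\ge0$, so $V^*=V_*=0$ and
\[
\Delta_{l,\kappa}(z)\ge\lambda\,\Pl|R_z\triangle\tilde R_z|.
\]
Define $J(t)=t+1/2$ on $[0,1/2)$ and $J(t)=t-1/2$ on $[1/2,1]$. Partitioning at the multiples of $\delta$ shows that $\omega'_Y(\delta)\le\delta$ and $\omega'_X(\delta)\le2\delta$ for all the paths below. This gives the assertions about $A_\kappa$ in case (i).

(a) Let $Y=J$, and let $X$ interpolate linearly between $(0,0)$, $(1/4,1/2)$, $(3/4,1/2)$ and $(1,1)$. For the stated $\kappa$ and $z$, the path $X$ is constant within distance $\delta$ of $z$, so $\tilde X_z=X_z=1/2$. We have $Y_{1/2}=0$. On the other hand $\tilde Y_{1/2}=1/2$, because $1/2$ is a knot and $J(1/2+s)+J(1/2-s)=1$ for $0<s\le1/2$. Hence
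\[
R_z=[0,1]\times[1/2,1],\qquad \tilde R_z=[1/2,1]^2,\qquad |R_z\triangle\tilde R_z|=1/4.
\]
For case (ii) take $x_0=1/4$ and $y_0=1/2$. Then $Y_{x_0}=3/4$, so $a=0$ and $|\tilde f'(Y_{x_0})|\le\eta e^{-\eta/4}$. Again $A_\kappa\to0$.

(b) Let $Y_x=x$ and $X_z=|2z-1|$. Then $R_{1/2}=[0,1]^2$, while $\tilde X_{1/2}=\delta\int|s|\varphi(s)\,ds=\delta/3$. So $\tilde R_{1/2}$ misses a strip of area $\delta/3$.

(c) Let $Y_x=x$ and $X=J$. Put $\varepsilon=4^{-\kappa-1}$ and $z'=1/2-\varepsilon$. Then $|R_{1/2}\triangle R_{z'}|=1-\varepsilon^2\ge3/4$. Every $[0,1]$-valued combination of the $\varphi_{\kappa j}$ is $2^\kappa$-Lipschitz, so \eqref{strips} gives $|\tilde R_{1/2}\triangle\tilde R_{z'}|\le(4^\kappa+2^\kappa)\varepsilon\le1/2$. By the triangle inequality, $|R_{1/2}\triangle\tilde R_{1/2}|+|R_{z'}\triangle\tilde R_{z'}|\ge1/4$ for every $w$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}\label{mainproof}
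We use the inequality of \citet{M} in the following form. If a measurable function $T$ of $l$ independent variables changes by at most $b$ when any one variable is changed, then $\Pr(T>ET+b\sqrt{lt/2})\le e^{-t}$ for all $t>0$.

Let $\mathcal{G}$ be the set of $g:[0,1]\to[0,1]$ with $|g(w)-g(w')|\le2L|w-w'|^\beta$. For bounded measurable $q$ define the seminorm
\[
T(q)=\sup_{g\in\mathcal{G}}|(\Pl-P_0)(qg)|.
\]
It is measurable because $\mathcal{G}$ is separable in the supremum norm.

\begin{lemma}\label{lem}
For $t>0$, with probability at least $1-e^{-t}$, we have $T(q)\le\|q\|_\infty(\Gamma+\sqrt{2t})/\sqrt l$.
\end{lemma}

\begin{proof}
We may assume $\|q\|_\infty=1$. Partition $[0,1]$ into the $2^k$ dyadic intervals $I$ of length $2^{-k}$, and put $S_k=\sum_I|(\Pl-P_0)(q\one_I)|$. The variance of $\Pl(q\one_I)$ is at most $P_0(I)/l$, so by the Cauchy--Schwarz inequality
\[
ES_k\le\sum_I\sqrt{P_0(I)/l}\le\sqrt{2^k/l}.
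\]
For $g\in\mathcal{G}$, let $g_k$ be equal on each $I$ to the value of $g$ at the left endpoint of $I$. Then $g=g_0+\sum_{k\ge1}(g_k-g_{k-1})$ uniformly. The $k$th difference is constant on each interval of length $2^{-k}$ and is bounded by $2L2^{-k\beta}$. Therefore
\[
T(q)\le S_0+2L\sum_{k\ge1}2^{-k\beta}S_k,\qquad\text{and so}\qquad ET(q)\le\Gamma/\sqrt l.
\]
Changing one draw changes $T(q)$ by at most $2/l$. Now apply McDiarmid's inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The suprema of two functions differ by at most their uniform distance, and so do the infima. Thus
\[
\Delta_{l,\kappa}(z)\le\sup_{h\in\mathcal{H}}P_0|m_h-\tilde m_h|+\sup_{h\in\mathcal{H}}|(\Pl-P_0)\tilde m_h|.
\]

\noindent\emph{Part 1: the first term.}
The kernel $\sum_j\varphi_{\kappa j}(t)\varphi_{\kappa j}(s)$ of \eqref{wavelet} is nonnegative and vanishes for $|s-t|\ge\delta$. Its integral in $s$ is $\sum_j\varphi(2^\kappa t-j)=1$. So $\tilde u$ is a local average of $u$, as in \citet{AY}, and
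\[
|\tilde u(t')-u(t)|\le\osc_u(t,\delta+|t'-t|)\qquad\text{for all }t,t'.
\]
This gives in turn
\[
|\tilde Y_{x_0}-Y_{x_0}|\le e_0,\qquad|\tilde X_z-X_z|\le e_1,\qquad|\tilde Y_{\tilde X_z}-Y_{X_z}|\le e_2.
\]
The first inequality implies $|a-\tilde a|\le d$. In case (i) this is immediate. In case (ii) put $r=|Y_{x_0}-y_0|-e_0$. If $r\le0$, then $d=1$. If $r>0$, then $\tilde Y_{x_0}$ lies on the same side of $y_0$ as $Y_{x_0}$, at distance at least $r$, so $|a-\tilde a|\le e^{-\eta r}=d$.

The other two inequalities and \eqref{strips} give $|R_z\triangle\tilde R_z|\le e_1+e_2$. Since $|h-2F_z|\le c$, identity \eqref{square} yields
\[
|m_h-\tilde m_h|\le h\bigl[d+\lambda c\,(e_1+e_2)\bigr].
\]
Hence the first term is at most $B_\kappa(z)$.

\medskip\noindent\emph{Part 2: the second term.}
By \eqref{square},
\[
\tilde m_h=\lambda\|F_z\|^2+q_1h+q_2h^2,\qquad q_1=\tilde a-2\lambda\int_{\tilde R_z}F_z,\qquad q_2=\lambda|\tilde R_z|.
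\]
Here $|q_1|\le M+2\lambda$ and $|q_2|\le\lambda$. The constant cancels in $\Pl-P_0$. Since $C\ge1$, both $h/C$ and $(h/C)^2$ belong to $\mathcal{G}$. Therefore
\begin{equation}\label{two}
\sup_{h\in\mathcal{H}}|(\Pl-P_0)\tilde m_h|\le C\,T(q_1)+C^2\,T(q_2).
\end{equation}
Apply Lemma \ref{lem} to $q_1$ and $q_2$ with $t=\log(2/\rho)$. With probability at least $1-\rho$, the right side of \eqref{two} is at most
\[
\frac{G(\Gamma+\sqrt{2t})}{\sqrt l}\le\sqrt{\frac{4G^2(\Gamma^2/2+t)}{l}}=\sqrt{\frac{\log(\bar C/\rho)}{\bar Dl}}.\qedhere
\]
\end{proof}

\paragraph{Normalized weights.}
Suppose the sampled program uses $\hat h=h/\Pl h$ in place of $h$. On the event $C\,T(1)\le1/2$ we have $\hat h\le2C$ and $\Pl|\hat h-h|=|1-\Pl h|\le C\,T(1)$. The polynomial in Part 2 has Lipschitz constant at most $M+2\lambda+4\lambda C\le4G/C$ on $[0,2C]$. So both sampled values move by at most $4G\,T(1)$. By Lemma \ref{lem}, once $\sqrt l\ge2C(\Gamma+\sqrt{2t})$, normalization costs at most $4G(\Gamma+\sqrt{2t})/\sqrt l$ with probability at least $1-e^{-t}$.

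\subsection{Proof of Proposition \ref{rates}}
\begin{proof}
(a) In a partition with gaps at least $r$, two points at distance less than $r$ lie in the closures of equal or adjacent cells. For continuous $u$ this gives the familiar bound $\osc_u(t,r)\le2\omega'_u(r)$ \citep[Section 12]{B}, which is immediate for $r>1$. Apply it to $e_0$, $e_1$ and $e_2$. In case (ii), put $\bar e=2\sup_w\omega'_Y(\delta)$ and note that
\[
P_0(hd)\le C\int_0^\infty e^{-t}\,P_0\bigl(|Y_{x_0}-y_0|\le\bar e+t/\eta\bigr)\,dt\le CN(\bar e+1/\eta).
\]

(b) The functions $e_0$, $e_1$, $e_2$ and $d$ are uniformly bounded and tend to zero almost surely. Since $B_\kappa(z)\le C\,P_0[d+\lambda c(e_1+e_2)]$, dominated convergence applies.
\end{proof}

\subsection{Proof of Proposition \ref{uniform}}
\begin{proof}
Only Part 2 of the proof of Theorem \ref{main} involves the sample. For $\theta=(y,x,z)\in[0,1]^3$ put $p_\theta=|\tilde R_z\cap([y,1]\times[x,1])|$. Then $|\tilde R_z|=p_{(0,0,z)}$, and Fubini's theorem gives $\int_{\tilde R_z}F_z=\int p_{(y,x,z)}\,dF_z(y,x)$. So for all $z$ and $F_z$ the right side of \eqref{two} is at most
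\begin{equation}\label{all}
G\max\Bigl\{T(\tilde a/M),\ \sup_\theta T(p_\theta)\Bigr\}.
\end{equation}
We bound the supremum by the classical dyadic chaining argument in $\theta$. The smoothed paths are $2^\kappa$-Lipschitz, so \eqref{strips} gives $|p_\theta-p_{\theta'}|\le2^n\|\theta-\theta'\|_\infty$ with $n=2\kappa+1$. Let $\theta_k$ be $\theta$ with its coordinates rounded down to multiples of $2^{-n-k}$. Then, uniformly in $w$,
\[
p_\theta=p_{\theta_0}+\sum_{k\ge1}(p_{\theta_k}-p_{\theta_{k-1}}).
\]
The term at level $k\ge0$ is bounded by $2^{-k}$ and is determined by $\theta_k$. Count $\tilde a/M$ as a further function at level $0$. Level $k$ then contains at most $(2^{n+k}+1)^3+1\le2\cdot8^{n+k}$ functions.

Apply Lemma \ref{lem} to each of them with $t=\log(1/\rho)+3(n+k)$. Since $8e^{-3}<1/2$, the total probability of failure is at most $\rho\sum_{\kappa\ge1}\sum_{k\ge0}2^{-2\kappa-k}<\rho$. If no failure occurs, then for every $\kappa$ the quantity \eqref{all} is at most
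\[
\frac{G}{\sqrt l}\sum_{k\ge0}2^{-k}\Bigl(\Gamma+\sqrt{2\log(1/\rho)+6(n+k)}\Bigr)
\le\frac{2G}{\sqrt l}\Bigl(\Gamma+\sqrt{2\log(1/\rho)+12(\kappa+1)}\Bigr).
\]
The last step is Jensen's inequality for the weights $2^{-k-1}$, under which $k$ has mean one. The square of the right side is at most $16G^2\bigl(\Gamma^2/2+6(\kappa+1)+\log(1/\rho)\bigr)/l$, which gives the stated constants.
\end{proof}

\end{document}
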